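\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\pf}{\noindent{\bf Proof:} }

\title{Nearly tight lower bounds for choosing seeds in clustering and imaging:\\
Normalized cut and ratio regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Segmentation by a ratio criterion relies on seeds to keep the object
and the background from vanishing. Hochbaum showed that, once the seeds
are fixed, a variant of normalized cut and the ratio regions problem are
each solved on a single flow network. For unknown seeds she proposed
enumeration. We prove that when the seeds are to be chosen from lists of
candidates, enumeration is essentially optimal in the worst case, already
on the $8$-neighbors grid with $n$ pixels. For every fixed $k$ and all
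$L_1,\ldots,L_k\le n$ there are lists of at most these sizes for which any
linear system that decides, for all similarity weights, whether the optimal
ratio is at least $1/n$ has $L_1\cdots L_k\, n^{1-o(1)}$ inequalities.
The bound is unconditional and allows arbitrary auxiliary variables.
It is $n^{3-o(1)}$ for one object list and one background list, and also
for the requirement that the segment touch the four sides of a bounding box.
Under the Strong Exponential Time Hypothesis the same exponents hold for the
running time of any algorithm. We also show that the sum constraint of
Hochbaum's integer program raises the size of a description of its convex hull
from $O(n)$ to $n^{2-o(1)}$. All these bounds are tight up to a factor $n^{o(1)}$.
\end{abstract}

\section{Introduction}

A good segment of an image is weakly tied to its surroundings, and is either
large or strongly tied together. Two ratios express this. The first is the
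similarity across the boundary divided by the similarity inside the segment.
This is the variant, due to Sharon et al.\ \cite{SGS}, of the normalized cut of Shi and
Malik \cite{SM}, and it is what {\em normalized cut} means in this paper. The
second, {\em ratio regions} \cite{Cox}, divides by the number of pixels instead.

Both ratios are minimized by the whole image, so a useful solution needs a side
condition. Hochbaum \cite{Hoc} asks for an edge in the object and an edge in the
background, and expresses this by a {\em sum constraint} in an integer program.
That constraint is the only one that stands in the way of a minimum cut algorithm.
She therefore replaces it by two fixed seed edges, solves the resulting problem
with one parametric minimum cut, and observes that the choice of seeds can be
replaced by enumerating pairs of edges.

With fixed seeds little is left to improve. The network has linear size, and
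for polynomially bounded integer weights a minimum cut now takes almost linear
time \cite{CKL}. The remaining cost is the enumeration. One may hope to avoid it,
since the graph is undirected, and in an undirected graph $n-1$ minimum cuts
determine the minimum cuts for all pairs of nodes.

We show that this hope fails when the seeds are to be picked from given lists of
candidates. On the $8$-neighbors grid with $n$ pixels there are an object list and a
background list for which every linear programming formulation has $n^{3-o(1)}$
inequalities, although the input consists of only $O(n)$ weights. So one
cannot do substantially better than to write down a separate network for each
pair of seeds. Every further list multiplies the bound by its length. The lists
need not be contrived: the four sides of a bounding box already force $n^{3-o(1)}$
inequalities. These results use no complexity assumption. The same construction
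gives matching bounds on running time under the Strong Exponential Time
Hypothesis (SETH).

Two further bounds involve no lists. One concerns the convex hull of Hochbaum's
integer program, and the other concerns ratio regions with node weights of both signs.
The cubic bound for two lists does depend on the setting. We show at the end that
the problem is easier on the $4$-neighbors grid, when the background candidates
are pixels rather than edges, and when every edge is a candidate.

\section{Notation}

Unless stated otherwise, $G=(V,E)$ is the $N\times N$ grid with $8$ neighbors,
$n=N^2$, and $N$ is a large multiple of $8$. Edge $[i,j]$ has similarity weight
$w_{ij}\ge 0$. For $S\subseteq V$ let $\bar S=V\setminus S$. We write $C(S,\bar S)$
for the weight of the edges between $S$ and $\bar S$, and $C(S,S)$ for the weight
of the edges inside $S$, each counted once. The symbol $\log$ denotes the logarithm
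to base $2$.

The ratio to be minimized is $C(S,\bar S)/D(S)$, over feasible sets with $D(S)>0$.
Here $D(S)=C(S,S)$ for normalized cut and $D(S)=|S|$ for ratio regions.
For $\lambda>0$ put
\[ f_w(S)=C(S,\bar S)-\lambda D(S). \]
As in \cite{Hoc}, the {\em $\lambda$-question} asks whether some feasible $S$ has
$f_w(S)<0$, that is, whether the optimal ratio is below $\lambda$.
For both criteria
\begin{equation}\label{eq:node}
 f_w(S)=\kappa\, C(S,\bar S)-\sum_{i\in S}v_i ,
\end{equation}
with $\kappa=1+\frac\lambda2$ and $v_i=\frac\lambda2\sum_j w_{ij}$ for normalized cut,
and with $\kappa=1$ and $v_i=\lambda$ for ratio regions.

\section{Several ways to choose seeds}

\subsection{The sum constraint}

The program (NC) of \cite{Hoc} has a binary variable $x_i$ for each pixel and binary
variables $y_{ij},z_{ij}$ for each edge. Its constraints are
\begin{gather}
 z_{ij}\ge x_i-x_j,\quad z_{ij}\ge x_j-x_i,\quad y_{ij}\le x_i,\quad y_{ij}\le x_j
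 \qquad\mbox{for all }[i,j]\in E, \label{eq:mono}\\
 1\le \sum_{[i,j]\in E}y_{ij}\le |E|-1. \label{eq:sum}
\end{gather}
The constraints (\ref{eq:mono}), with all variables in $[0,1]$, define an integral
polytope. To see this, round $x$ at a uniformly random threshold, take the least $z$ and
the greatest $y$ allowed, and then raise $z$ and lower $y$ at random to obtain the
required expectations. The question is what it costs to describe the convex hull of
the integer solutions once (\ref{eq:sum}) is added.

\subsection{Lists of candidates}

A {\em seed} is a pixel or an edge, and a {\em list} is a set of seeds. A segment $S$
satisfies an {\em object list} if some seed of the list lies entirely in $S$. It
satisfies a {\em background list} if some seed of the list lies entirely in $\bar S$.
Given $k$ lists, $S$ is {\em feasible} if it satisfies all of them. Two lists of one edge
each give the problem solved in \cite{Hoc}. Longer lists model rough
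markings, each known only to meet the object or the background somewhere.

The closest earlier results concern running time in directed graphs. Krauthgamer and
Trabelsi \cite{KT}, improving on \cite{AVY}, showed under SETH that computing the maximum
flows from $L_1$ sources to $L_2$ sinks in a sparse capacitated digraph takes time
$(L_1L_2n)^{1-o(1)}$. Their reduction uses the splitting of variables of Williams \cite{Wil}.
It lets a source and a sink control a few shared nodes, which are read by many small
gadgets. We borrow this layout, and for two lists our bound on running time can be viewed as
carrying theirs over to undirected pixel grids and ratio objectives. Our main contribution is the
unconditional bound.

\subsection{A bounding box}

In the {\em box problem} the grid is a box drawn tightly around the object. A corner pixel is
the background seed, and $S$ must contain a pixel of each of the four sides. These are four
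object lists of $N$ pixels each, so enumeration solves $N^4=n^2$ seeded problems. The
requirement is a weak form of the tightness prior of Lempitsky et al.\ \cite{LKRS}.

\subsection{No seeds}

The weighted ratio regions problem has $D(S)=\sum_{i\in S}v_i$, and \cite{Hoc} permits node
weights of either sign. In its unseeded form the only side condition is $S\ne V$.

\subsection{Overview}

Table \ref{tab:1} summarizes the unconditional results. Size is the number of inequalities,
and is defined in the next section.

\begin{table}[htb]
\begin{center}\begin{footnotesize}
\begin{tabular}{|l|l|l|l|}\hline
{\bf Problem} & {\bf Upper bound} & {\bf Lower bound} & {\bf Reference}\\ \hline\hline
Two lists, worst case & $O(n^3)$ & $n^{3-o(1)}$ & Theorem \ref{thm:size}\\
$k$ lists of sizes $\le L_\ell\le n$, worst case & $O(L_1\cdots L_k\,n)$ & $L_1\cdots L_k\,n^{1-o(1)}$ & Theorem \ref{thm:size}\\
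Box problem & $O(n^3)$ & $n^{3-o(1)}$ & Theorem \ref{thm:size}\\
Convex hull of (NC) & $O(n^2)$ & $n^{2-o(1)}$ & Corollary \ref{cor:hull}\\
Signed ratio regions, no seeds & $O(n^{3/2})$ & $n^{3/2-o(1)}$ & Theorem \ref{thm:signed}\\ \hline
\end{tabular}
\end{footnotesize}
\caption{Size of linear formulations on the $8$-neighbors grid, for fixed $k$.}\label{tab:1}
\end{center}
\end{table}

The study of such sizes goes back to Yannakakis \cite{Yan}. Exponential bounds are known for
the polytopes of several NP-hard problems \cite{FMPTW}. To match a polynomial upper bound,
however, one cannot afford to lose a constant factor in the exponent. Kwan, Sauermann and Zhao \cite{KSZ}
constructed polytopes with at most $\rho$ vertices and dimension $\rho^{o(1)}$ that need
$\rho^{1-o(1)}$ inequalities. Lemma \ref{lem:sun} below is a statement of that kind, for
quadratic inequalities that can be written into similarity weights. Conforti, Di Summa and
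Faenza \cite{CDF} showed that Balas's formulation for a union of two polytopes is optimal in its
number of additional variables. Recently Pelleriti and Pokutta \cite{PP} proved a near cubic bound
for the spanning tree polytope of the complete graph, which has exponent $3/2$ in the number
of edge weights. The last row of the table is derived from their theorem. The other rows are
independent of it.

\section{The lower bound approach}

\subsection{Formulations of the $\lambda$-question}\label{sec:form}

Fix the criterion, the lists and $\lambda$. The weights for which the answer to the
$\lambda$-question is no form the polyhedron
\[ K=\{w\ge 0:\ f_w(S)\ge 0\mbox{ for all feasible }S\}. \]
A {\em formulation} is a system of linear equations and inequalities, in $w$ and any number of
auxiliary variables, that is solvable exactly when $w\in K$. Its coefficients are arbitrary reals
that may depend on the lists and on $\lambda$. Its {\em size} is the number of inequalities.

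This covers the usual ways of answering the question. Consider a linear program with $r$
inequalities that do not depend on $w$, whose objective is affine in $w$, and whose minimum is
negative exactly when the answer is yes. Its dual gives a formulation of size $r+O(n)$. Likewise,
consider a fixed collection of networks with capacities affine in $w$, such that the answer is no exactly when
each minimum cut reaches a threshold affine in $w$. The flows in these networks give a
formulation whose size is linear in $n$ and the total number of arcs.

When some pixels are fixed in $S$ and some in $\bar S$, minimizing (\ref{eq:node}) is a linear
program over a face of the polytope (\ref{eq:mono}). Its size is linear in the number of free pixels.
Writing the dual once for each consistent choice of seeds gives a formulation of size
$O(L_1\cdots L_k\,n)$ for lists of sizes $L_1,\ldots,L_k$. This is enumeration.

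For the lower bound we use the easy direction of Yannakakis's theorem.

\begin{lem}[\cite{Yan}]\label{lem:farkas}
If there is a formulation of size $r$, then there are nonnegative functions $\alpha_i,\beta_i$
such that $f_w(S)=\sum_{i=0}^r\alpha_i(S)\beta_i(w)$ for all feasible $S$ and all $w\in K$.
\end{lem}
\pf For each $w\in K$ fix a solution of the system. Let $\beta_i(w)$ be the slack of inequality
$i$ in that solution, and let $\beta_0=1$. For feasible $S$ the affine function $w\mapsto f_w(S)$ is
nonnegative on all solutions. By Farkas's lemma it agrees on them with a nonnegative constant
plus a nonnegative combination of the slacks. \qed

In particular, the pairs $(S,w)$ with $f_w(S)>0$ form a union of $r+1$ {\em rectangles}, that is,
products of a set of segments and a set of weight vectors.

\subsection{A bound on rectangles}

Let $\cal R$ be a family of $\rho\ge2$ subsets of a finite set $U$, each of size $d\ge2$. Call a rectangle
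${\cal A}\times{\cal Z}\subseteq{\cal R}\times 2^U$ {\em clean} if it has no pair $(R,Z)$ with
$|R\cap Z|=1$. These are the rectangles on which the matrix $(|R\cap Z|-1)^2$ of \cite{FMPTW} is positive.

A {\em sunflower} with $p$ petals consists of $p$ distinct sets whose pairwise intersections all
equal one set, the core. The petals are the parts outside the core. Erd\H{o}s and Rado \cite{ER}
proved that any family of more than $d!(p-1)^d$ sets of size $d$ contains such a sunflower. The use of
sunflowers against a random test set follows Razborov \cite{Raz}; see also \cite{LMMPZ}.

\begin{lem}\label{lem:sun}
Let $p=\lceil 3d\ln\rho\rceil$. Covering all pairs $(R,Z)\in{\cal R}\times2^U$ with $R\cap Z=\emptyset$
takes at least $\rho/(4(dp)^d)$ clean rectangles.
\end{lem}
\pf Let $Z$ contain each element independently with probability $1/d$, and give the pair $(R,Z)$
mass equal to the probability of $Z$. The disjoint pairs have total mass $\rho(1-1/d)^d\ge\rho/4$.
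We show that those in one clean rectangle ${\cal A}\times{\cal Z}$ have mass at most $(dp)^d$.

Remove sunflowers with $p$ petals from $\cal A$ until at most $d!\,p^d$ sets remain. Each remaining
set contributes mass at most $1$. Now let $R$ belong to a removed sunflower, and let $Z\in\cal Z$ be
disjoint from $R$. Then $Z$ misses the core. Since the rectangle is clean, $Z$ meets no petal in
exactly one element. Each petal has size $h$ with $1\le h\le d$, so a random $Z$ meets it in exactly
one element with probability
\[ \frac hd\Big(1-\frac1d\Big)^{h-1}\ge\frac1{3d}. \]
The petals are disjoint, so these events are independent. Thus $R$ contributes mass at most
$(1-\frac1{3d})^p\le1/\rho$. The total is at most $d!\,p^d+1\le(dp)^d$. \qed

\section{The construction for normalized cut and ratio regions}

We arrange that each choice of seeds selects a set $R$, and that $n^{1-o(1)}$ separate places in the
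image can each test an inequality on $R$. Lemma \ref{lem:sun} will apply to every place, and no rectangle
will serve two places. We first build a quadratic function with this behavior, and then express it by
similarity weights.

\subsection{A quadratic function}\label{sec:quad}

Let each index $\ell=1,\ldots,k$ be of object type or of background type. The construction takes
the following data.
\begin{itemize}
\item Disjoint sets $U_1,\ldots,U_k$ with union $U$, and for each $\ell$ a nonempty family ${\cal P}_\ell$
of subsets of $U_\ell$, all of the same size $d_\ell\ge0$. A {\em pattern} is a set
$R=P_1\cup\cdots\cup P_k$ with $P_\ell\in{\cal P}_\ell$.
\item A family $\cal E$ of nonempty subsets of $U$.
\item {\em Tests} $g_1,\ldots,g_J$ of the form
$g_j(R)=\theta_j-\sum_{e\in{\cal E},\,e\subseteq R}\gamma_{je}$, where $\theta_j$ and $\gamma_{je}$ are
nonnegative integers.
\end{itemize}
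There are two kinds of binary variables. The {\em hubs} are $\xi_u$ for $u\in U$ and $\xi_e$ for
$e\in\cal E$; a singleton in $\cal E$ has its own variable. The {\em leaves} are $\xi_{\ell P}$ for
$P\in{\cal P}_\ell$, a variable $\xi_j$ for each test, and one more variable $\xi_0$. The vector $\xi$ is
{\em admissible} if for each $\ell$ of object type some $\xi_{\ell P}$ is $1$, and for each $\ell$ of
background type some $\xi_{\ell P}$ is $0$. Define
\begin{align*}
\Phi_0&=\sum_{e\in\cal E}\sum_{u\in e}\xi_e(1-\xi_u),\\
\Phi_\ell&=\sum_{u\in U_\ell}\xi_u+\sum_{P\in{\cal P}_\ell}\sum_{u\in P}\xi_{\ell P}(1-\xi_u)-d_\ell\,\xi_0
 &&\mbox{for $\ell$ of object type,}\\
\Phi_\ell&=\sum_{P\in{\cal P}_\ell}\ \sum_{u\in U_\ell\setminus P}\xi_u(1-\xi_{\ell P})
 &&\mbox{for $\ell$ of background type.}
\end{align*}
With $\Gamma=\sum_{j,e}\gamma_{je}$, let
\[ H(\xi)=\Gamma\sum_{\ell=0}^k\Phi_\ell+\sum_{j=1}^J\xi_j\Big(\theta_j-\sum_{e\in\cal E}\gamma_{je}\xi_e\Big). \]
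Expanding the products gives
\begin{equation}\label{eq:H}
 H(\xi)=\sum_a c_a\xi_a-\sum_{\{a,b\}}q_{ab}\,\xi_a\xi_b ,
\end{equation}
where $q_{ab}\ge0$, and $q_{ab}=0$ unless $a$ or $b$ is a hub.

For a pattern $R=P_1\cup\cdots\cup P_k$ and a test $j$ we define an admissible vector $\xi^{R,j}$.
The hubs equal to $1$ are the $\xi_u$ with $u\in R$ and the $\xi_e$ with $e\subseteq R$. The leaves
equal to $1$ are $\xi_0$, $\xi_j$, the $\xi_{\ell P_\ell}$ of object type, and the $\xi_{\ell P}$ of
background type with $P\ne P_\ell$.

\begin{lem}\label{lem:H}
We have $H(\xi^{R,j})=g_j(R)$. Moreover, $H$ is nonnegative on all admissible vectors if and only if
$g_j(R)\ge0$ for all $j$ and all patterns $R$.
\end{lem}
\pf All of $\Phi_0,\ldots,\Phi_k$ vanish at $\xi^{R,j}$. This gives the first claim and the ``only if'' part.

Suppose all tests are nonnegative on all patterns. Let $\xi$ be admissible, as witnessed by
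$P_1,\ldots,P_k$, and let $R$ be the union of these sets. In $\Phi_\ell$ drop the nonnegative terms with
$P\neq P_\ell$ and use $\xi_0\le1$. For either type this gives
\[ \Phi_\ell\ge\sum_{u\in U_\ell\setminus P_\ell}\xi_u . \]
So $\Phi_0,\ldots,\Phi_k$ are nonnegative integers. If one of them is positive, then
$H(\xi)\ge\Gamma-\Gamma=0$. Otherwise $\xi_u=1$ only for $u\in R$, and hence $\xi_e=1$ only for
$e\subseteq R$. Then $H(\xi)\ge\sum_j\xi_jg_j(R)\ge0$. \qed

\subsection{Expressing the function by similarity weights}\label{sec:draw}

Add one more hub $t$, which will stand for the background. Number the $F=|U|+|{\cal E}|+1$ hubs from
$0$ to $F-1$, with $t$ numbered $0$. Let $M=N/2$. We assume that
\begin{equation}\label{eq:room}
 F\le M/8\qquad\mbox{and there are at most } n/(48F) \mbox{ leaves.}
\end{equation}
We partition the image into connected sets $V_a$, one for each hub and each leaf.

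Divide the image into an $M\times M$ array of $2\times2$ blocks. Call the two pixels on the main diagonal of a
block its {\em upper cell}, and the other two its {\em lower cell}. With $8$ neighbors each cell is connected,
and the two cells of a block are adjacent. If two blocks share a side, then their upper cells are adjacent and so
are their lower cells. The image thus behaves like two layers of a grid.

The {\em depth} of block $(i,j)$, $0\le i,j<M$, is $\min\{i,j,M-1-i,M-1-j\}$. For each $\delta<M/4$ the lower cells
of depth $\delta$ form a connected ring, which we give to hub $\delta\bmod F$.

Take one of the middle $M/2$ rows or columns of blocks, and one of its two ends. The upper cells of the first
$M/4$ blocks from that end form a {\em spoke}. There are $2M$ disjoint spokes, $M/2$ at each side, and each
passes through the depths $0,\ldots,M/4-1$. Give each hub one spoke, except for its cell of depth $0$.
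Cut every other spoke, starting from the outside, into $\lfloor M/(4F)\rfloor$ {\em pieces} of $F$ consecutive cells.
The first piece of a spoke is {\em outer} and the others are {\em inner}. An outer piece contains a pixel of exactly
one side of the image, and each side has at least $M/2-F\ge N/8$ outer pieces. Since
$\lfloor z\rfloor-1\ge z/3$ for $z\ge2$, there are at least $M\cdot M/(12F)=n/(48F)$ inner pieces.

Give each leaf a piece of its own. Then give all remaining cells of depth $0$ to $t$. Finally add the
remaining cells, one at a time, to any set adjacent to them. Every $V_a$ is connected, since the spoke of a hub
joins its rings. Every $V_a$ contains $F$ consecutive cells of a spoke, and so is adjacent to the sets of all
other hubs. Fix a spanning tree of each $V_a$. For each pair $\{a,b\}$ that includes a hub, fix one edge between
$V_a$ and $V_b$, called their {\em link}.

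The leaves are placed, and the lists are chosen, in one of two ways.
\begin{itemize}
\item {\em Lists of edges.} Here at least one index is of background type, and all leaves get inner pieces.
For $\ell$ of object type, list $\ell$ has one edge inside $V_{\ell P}$ for each $P\in{\cal P}_\ell$. For $\ell$ of
background type it has the link between $V_{\ell P}$ and $V_t$ for each $P\in{\cal P}_\ell$.
\item {\em The box problem.} Here $k=4$, all indices are of object type, and $|{\cal P}_\ell|\le N/8$. The leaves
$\xi_{\ell P}$ get outer pieces at side $\ell$, and the other leaves get inner pieces. All remaining pixels of the
sides, including the corners, are in $V_t$.
\end{itemize}
Let $S(\xi)$ be the union of the sets $V_a$, $a\ne t$, with $\xi_a=1$. In both cases a union of sets of the
partition is feasible if and only if it equals $S(\xi)$ for an admissible $\xi$. Neither the partition nor the
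lists depend on the coefficients $\theta_j,\gamma_{je}$ of the tests.

The weights follow the classical representation of (\ref{eq:H}) by a cut \cite{PR}, with the term $\lambda D(S)$
taking the place of the source. Let
\[ \lambda=\frac1n,\qquad \varepsilon=\frac{\lambda}{1+\sum_a|c_a|+\sum_{\{a,b\}}q_{ab}}. \]
Edges of the spanning trees get weight $1$. For normalized cut, the links get the weights
\[ w_{ab}=\frac{\varepsilon q_{ab}}{2+\lambda},\qquad
   w_{at}=\lambda(|V_a|-1)+\varepsilon c_a-\sum_{b\ne t}w_{ab}\qquad(a,b\ne t). \]
For ratio regions replace $2+\lambda$ by $2$ and $|V_a|-1$ by $|V_a|$. All other edges get weight $0$.
The weights are nonnegative by the choice of $\varepsilon$, since $|V_a|\ge2$.

\begin{lem}\label{lem:image}
For either criterion, $f_w(S(\xi))=\varepsilon H(\xi)$ for all $\xi$. Moreover, $w\in K$ if and only if
$g_j(R)\ge0$ for all $j$ and all patterns $R$.
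\end{lem}
\pf In the following sums $a,b\ne t$. For normalized cut and $S=S(\xi)$,
\begin{align*}
C(S,\bar S)&=\sum_a w_{at}\xi_a+\sum_{\{a,b\}}w_{ab}(\xi_a+\xi_b-2\xi_a\xi_b)\\
 &=\sum_a\big(\lambda(|V_a|-1)+\varepsilon c_a\big)\xi_a-2\sum_{\{a,b\}}w_{ab}\xi_a\xi_b,\\
C(S,S)&=\sum_a(|V_a|-1)\xi_a+\sum_{\{a,b\}}w_{ab}\xi_a\xi_b .
\end{align*}
Hence $C(S,\bar S)-\lambda C(S,S)=\varepsilon H(\xi)$. For ratio regions the same computation gives
$C(S,\bar S)=\lambda|S|+\varepsilon H(\xi)$.

The trees have total weight at most $n-2$. The links have total weight at most
$\lambda n+\varepsilon\sum_a|c_a|\le2$. So $\lambda D(S)\le1$ for every $S\subseteq V$ and both criteria.
A segment that splits a set of the partition cuts a tree edge, and therefore has $f_w(S)\ge0$. Thus $w\in K$ if and only
if $H$ is nonnegative on admissible vectors, and Lemma \ref{lem:H} applies. \qed

\subsection{The size of formulations}

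\begin{thm}\label{thm:size}
Let $\lambda=1/n$, and let the criterion be normalized cut or ratio regions.
\begin{enumerate}
\item[(a)] Fix $k$ and the types of $k$ lists, at least one of them a background list. For all
$1\le L_1,\ldots,L_k\le n$ there are lists of edges, of sizes at most $L_1,\ldots,L_k$, for which every
formulation has size at least
\[ L_1\cdots L_k\,n\,/\,2^{O(\sqrt{\log n}\,\log\log n)} . \]
\item[(b)] Every formulation for the box problem has size at least $n^3/2^{O(\sqrt{\log n}\,\log\log n)}$.
\end{enumerate}
\end{thm}
\pf For (b) put $k=4$ and $L_\ell=N/8$; the two proofs are then the same.

Let $s=2^{\lceil\sqrt{\log n}\,\rceil}$, and let $d_\ell\ge0$ be the largest integer with
$s^{d_\ell}\le\min\{L_\ell,n/s^3\}$. Let $U_\ell$ consist of $d_\ell$ groups of $s$ elements, and let ${\cal P}_\ell$
consist of the $s^{d_\ell}$ sets that take one element from each group. Every pattern has size
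$d=\sum_\ell d_\ell\le k\sqrt{\log n}$. The number of patterns is
\[ \rho=s^d\ge L_1\cdots L_k/s^{4k}. \]
Let $\cal E$ consist of all subsets of $U$ of size $1$ or $2$, and let $J=\lfloor n/s^3\rfloor$. Then
$F=O(s^2\log n)$ and there are $O(n/s^3)$ leaves, so (\ref{eq:room}) holds for large $n$. This fixes the
partition and the lists.

For $Z\subseteq U$ define a test $g^Z$ as follows. Its constant is $\theta=1+d(d-1)$. A singleton has coefficient $1$ if it lies in
$Z$, and a pair has coefficient $2$ if it is not contained in $Z$. All other coefficients are $0$. If
$|R\cap Z|=i$, then
\[ g^Z(R)=1+d(d-1)-i-2\left[\binom d2-\binom i2\right]=(i-1)^2 . \]
Let $w^{Z,j}$ be the weights obtained when test $j$ is $g^Z$ and all coefficients of the other tests are $0$.
By Lemma \ref{lem:image}, $w^{Z,j}\in K$. The segments $S^{R,j}=S(\xi^{R,j})$ are feasible. By Lemmas
\ref{lem:H} and \ref{lem:image},
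\begin{equation}\label{eq:block}
 f_{w^{Z,j}}(S^{R,j'})>0\quad\mbox{if and only if}\quad j=j'\mbox{ and }|R\cap Z|\ne1 .
\end{equation}

Take a formulation of size $r$. By Lemma \ref{lem:farkas} the positive pairs in (\ref{eq:block}) form a union of $r+1$
rectangles. No rectangle contains both $(S^{R,j},w^{Z,j})$ and $(S^{R',j'},w^{Z',j'})$ with $j\ne j'$, since it
would then contain $(S^{R',j'},w^{Z,j})$, which is not positive. So each nonempty rectangle belongs to a single $j$.
The rectangles that belong to $j$ are clean, and they cover all pairs with $R\cap Z=\emptyset$.
If $d\ge2$, Lemma \ref{lem:sun} gives
\[ r+1\ \ge\ \frac{J\rho}{4(dp)^d},\qquad p=\lceil3d\ln\rho\rceil=O(\log^{3/2}n). \]
As $(dp)^d=2^{O(\sqrt{\log n}\,\log\log n)}$, the bound follows. If $d<2$, then
$L_1\cdots L_k\le s^{4k+1}$. Each $j$ still needs a rectangle, for $Z=\emptyset$, and $r+1\ge J$ suffices. \qed

We now return to the sum constraint, in which every edge takes part.

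\begin{cor}\label{cor:hull}
On the $8$-neighbors grid, every polyhedron that projects onto the convex hull of the binary solutions of
(\ref{eq:mono}) and (\ref{eq:sum}) needs $n^{2-o(1)}$ inequalities. There is one with $O(n^2)$ inequalities.
\end{cor}
\pf Apply Theorem \ref{thm:size} to an object list $A$ with $L_1=n$ and a single background seed. Consider the
face of the hull on which $y_{ij}=0$ for $[i,j]\notin A$, and $x$ vanishes on the background seed. At each binary
point of this face, $S=\{i:x_i=1\}$ is feasible and $z$ is at least the indicator of its cut. Every feasible $S$
occurs with $z$ equal to that indicator. By (\ref{eq:node}), the minimum of $\kappa\sum w_{ij}z_{ij}-\sum v_ix_i$ over
the face is the minimum of $f_w$ over feasible sets. A description of the hull with $r$ inequalities therefore gives
a formulation of size $r+O(n)$, so $r\ge n^{2-o(1)}$.

For the upper bound, order the edges cyclically. A binary $y$ satisfies (\ref{eq:sum}) if and only if some entry $1$
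is followed by an entry $0$. The hull is thus the convex hull of $|E|$ faces of the polytope (\ref{eq:mono}).
Balas's formulation \cite{Bal} describes it with $O(n)$ inequalities per face. \qed

\subsection{Running time}

SETH \cite{IP} implies that there is no $\eta>0$ for which satisfiability of CNF formulas with $\nu$ variables and
polynomially many clauses can be decided in time $O(2^{(1-\eta)\nu})$.

\begin{thm}\label{thm:time}
Assume SETH. Let the criterion be normalized cut or ratio regions, and let the weights be rationals with numerators and a
common denominator of $O(\log n)$ bits. Fix the types of $k$ lists, at least one of them a background list, and fix
$\sigma_1,\ldots,\sigma_k\in[0,1]$ with $\sigma=1+\sum_\ell\sigma_\ell>1$. For no $\delta>0$ can the $\lambda$-question with
lists of at most $n^{\sigma_1},\ldots,n^{\sigma_k}$ edges be answered in time $O(n^{\sigma-\delta})$. For the box problem it
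cannot be answered in time $O(n^{3-\delta})$.
\end{thm}
\pf For the box problem put $k=4$, $\sigma_\ell=1/2$ and $\sigma=3$. Take a formula with $\nu$ variables and $\mu$
clauses. Split the variables into $k+1$ groups. Group $\ell\le k$ has $\lfloor\sigma_\ell\nu/\sigma\rfloor$ variables, so the
last group has at most $\nu/\sigma+k$.

Let $U_\ell=\{\ell\}\times\{1,\ldots,\mu\}\times\{0,1\}$. Each assignment to group $\ell$ contributes to ${\cal P}_\ell$ the set
$\{(\ell,i,b_i):1\le i\le\mu\}$, where $b_i=1$ if and only if the assignment satisfies clause $i$. Let $\cal E$ consist of the
$2^k\mu$ sets $e=\{(1,i,b^1),\ldots,(k,i,b^k)\}$. A pattern contains exactly one of these for each clause $i$. There is one
test for each assignment $j$ to the last group. It has $\theta_j=\mu-1$. It has $\gamma_{je}=1$ if some $b^\ell$ is $1$ or $j$
satisfies clause $i$, and $\gamma_{je}=0$ otherwise. Then $g_j(R)+1$ is the number of clauses left unsatisfied by any full
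assignment that gives rise to $R$ and $j$. By Lemma \ref{lem:image}, the formula is satisfiable if and only if the answer to the
$\lambda$-question is yes.

Here $F=O(\mu)$ and there are $O(2^{\nu/\sigma})$ leaves. Take $n=\Theta(\mu^22^{\nu/\sigma})$ with a large enough constant.
Then (\ref{eq:room}) holds and $|{\cal P}_\ell|\le n^{\sigma_\ell}$. For the box problem also $|{\cal P}_\ell|\le N/8$. The coefficients of
$H$ are integers bounded by a polynomial in $n$, so the weights have the stated form. The instance is built in time
$n\cdot{\rm poly}(\nu,\mu)$. An algorithm as in the theorem would therefore decide satisfiability in time
$(2^{(1-\delta/\sigma)\nu}+2^{\nu/\sigma})\,{\rm poly}(\nu,\mu)$. \qed

Enumeration, with binary search on $\lambda$ and the flow algorithm of \cite{CKL}, takes time $n^{\sigma+o(1)}$.

\medskip\noindent{\bf Remark:} The table of optimal ratios for all pairs of an object edge and a background edge has
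$O(n^2)$ entries, and it determines the optimum for any two lists of edges. Under SETH, computing it therefore takes time
$n^{3-o(1)}$, which is essentially one minimum cut per entry.

\section{Ratio regions with signed node weights}

Now the node weights $v_i$ are part of the input and may have either sign. Every $S\ne V$ is feasible. By scaling $v$ we
may take $\lambda=1$. A formulation describes the cone $K$ of pairs $(w,v)$, $w\ge0$, with
$C(S,\bar S)\ge\sum_{i\in S}v_i$ for all $S\neq V$. Lemma \ref{lem:farkas} holds with $(w,v)$ in place of $w$.
In terms of $T=\bar S$, the slack of this inequality is
\[ h(T)-\tau,\qquad\mbox{where }\ h(T)=C(T,\bar T)+\sum_{i\in T}v_i\ \mbox{ and }\ \tau=\sum_{i\in V}v_i . \]
We use the theorem of \cite{PP} in the following form: every polyhedron that projects onto the spanning tree polytope of the complete graph
on $M$ nodes needs $M^{3-o(1)}$ inequalities.

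\begin{thm}\label{thm:signed}
On the $8$-neighbors grid, the unseeded ratio regions problem with signed node weights has a formulation of size
$O(n^{3/2})$, and every formulation has size at least $n^{3/2-o(1)}$.
\end{thm}
\pf For $a=1,\ldots,M$ let $V_a$ consist of the upper cells of block row $a$ and the lower cells of block column $a$. These sets
are connected and pairwise adjacent, and they partition $V$. Let $Y$ be a spanning tree on $\{1,\ldots,M\}$. Put weight $2M$ on the edges of a
spanning tree of each $V_a$. For each $[a,b]\in Y$ put weight $1/2$ on one edge between $V_a$ and $V_b$. Give one pixel of
$V_a$ the node weight $1-\frac12\deg_Y(a)$. All other weights are $0$.

Then $\tau=1$ and $\sum_i|v_i|<2M$, so segments that split some $V_a$ have positive slack. If $T=\bigcup_{a\in X}V_a$ with
$X\ne\emptyset$, the slack is $|X|-1-|Y[X]|\ge0$, where $Y[X]$ is the set of edges of $Y$ inside $X$. So these weights lie in $K$.
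Given a formulation of size $r$, Lemma \ref{lem:farkas} writes the matrix $(|X|-1-|Y[X]|)_{X,Y}$ as a sum of $r+1$ nonnegative
matrices of rank at most one. Together with $\binom M2$ rows for nonnegativity, it is a slack matrix of the spanning tree polytope. By
\cite{Yan}, a polytope whose slack matrix is a sum of $r'$ such matrices is a projection of a polyhedron with $r'$ inequalities.
Hence $r+1+\binom M2\ge M^{3-o(1)}$, which is the lower bound.

For the upper bound we use nested dissection. Remove the middle row and the middle column of the image, and recurse on the four
remaining rectangles. Let $B_u$ be the rectangle from which pixel $u$ is removed. Then
$\sum_u|B_u|=\sum_i4^i\,O((N/2^i)^3)=O(n^{3/2})$. Every nonempty connected $T$ satisfies $u\in T\subseteq B_u$ for some $u$. The
function $h$ is additive over connected components. So $K^+=K\cap\{\tau\ge0\}$ is described by $w\ge0$, $\tau\ge0$ and the conditions
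\[ \min_{u\in T\subseteq B_u}h(T)\ge\tau\qquad\mbox{for all }u\in V. \]
As in Section \ref{sec:form}, the condition for $u$ takes $O(|B_u|)$ inequalities. On $K^-=K\cap\{\tau\le0\}$ the inequality
$h(T)\ge\tau$ holds also for $T=\emptyset$. So $K^-$ is described by one unconstrained minimum, with $O(n)$ inequalities. Since
$K=K^+\cup K^-$ is a convex cone, $K=K^++K^-$, and the two systems together describe it. \qed

\section{Brief remarks about other cases}

For an object list $A$ and a background list $B$, each of three changes removes the cubic bound on running time. We use the
form (\ref{eq:node}) of the objective, with $v_i\ge0$.

{\em Four neighbors.} On a planar graph the $\lambda$-question can be answered in time $O(|B|\,n\log^3n)$. For each seed in $B$,
contract it to a sink $t$ and discard the object seeds that meet it. Give the edges capacities $\kappa w_{ij}$, and attach to each
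pixel $i$ its own source with an arc of capacity $v_i$. Up to an additive constant, the cuts of this planar network have the values $f_w(S)$. A
maximum flow from all sources takes time $O(n\log^3n)$ \cite{BKMNW}. The set $S_0$ of pixels reachable from the sources in the
residual network minimizes $f_w$. By submodularity $f_w(S\cup S_0)\le f_w(S)$, so only supersets of $S_0$ matter. For these,
$f_w(S)-f_w(S_0)$ is the residual capacity from $S\setminus S_0$ to $\bar S$. Delete the sources and $S_0$. Next to each object seed,
add a node with infinite arcs to its remaining pixels. The graph stays planar, and the minimum cuts from all its nodes to $t$ are
found together in time $O(n\log^3n)$, by applying \cite{LNSW} to the reversed graph. Under SETH, passing from $4$ to $8$ neighbors thus
raises the exponent from at most $2$ to $3$.

{\em Background pixels.} Suppose $B$ consists of pixels. For each seed in $A$, merge it with a new root that is joined to every pixel $i$
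by an edge of weight $v_i$, as in \cite{FTT}. With edge weights $\kappa w_{ij}$, the cut around $\bar S$ has value
$f_w(S)+\sum_{i\in V}v_i$. The best background seed is then found by one minimum Steiner cut, whose terminals are the root and the
pixels of $B$ outside the object seed. For polynomially bounded weights this takes time $n^{1+o(1)}$ \cite{LP,CKL}, so the total is
$|A|\,n^{1+o(1)}$. It matters, then, that the seeds of \cite{Hoc} are edges. In Section \ref{sec:draw}, one end of a background edge
holds $V_t$ in the background while the other end selects a set $P$.

{\em All edges eligible.} Suppose $A=B=E$, and fix a triangle of the $8$-neighbors grid. One of its edges lies in $S$ or in $\bar S$.
So $6|E|$ pairs of seeds suffice.

We have not determined the size of formulations on the $4$-neighbors grid, nor for normalized cut when the only side
condition is $S\ne V$.

\end{document}
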